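# Spatial Experiments with Crowded Intervention Nodes: Minimax Rates for the Effect Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Samii, Chang and Aronow estimate the average marginalized effect (AME) of a spatial intervention at rate root-$N$, provided that the $N$ intervention nodes are well spaced. We determine what can be achieved without spacing. We study point interventions with Bernoulli assignment, a bounded and fully observed outcome field, and arbitrary interference within a finite range. Let $m$ bound the number of nodes within that range of any node. At one distance inside the range, the minimax mean squared error is of order $m/N$, so the existing variance bound cannot be improved. The whole AME curve is easier to estimate. With Euclidean distance, its minimax squared error in area-weighted $L^q$, $1\le q<\infty$, is of order $m^{(1-2/q)_+}/N$, and the Horvitz–Thompson and Hajek estimators attain it. Root-$N$ estimation is therefore possible on every layout exactly when $q\le2$. This conclusion depends on the curvature of circles. With Manhattan distance, every unbiased estimator has worst-case integrated squared error of order at least $m/N$. The minimax order is then $\min\{m,\log N\}/N$, attained by a truncated Fourier estimator.

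## 1 Introduction

Suppose that treatments are randomized over sites on a map, and that we want to know how their effect changes with distance. Wang, Samii, Chang and Aronow (2025), henceforth WSCA, average the outcome over a circle around each site and compare treated sites with controls. This comparison estimates the "average marginalized effect" (AME) without a model of interference. Varying the radius traces out an effect curve.

Their theory requires the number of sites near any given site to stay bounded. Experimenters cannot always arrange this. The policing experiment reanalyzed by Sadeghpour and Hartman (2026), for example, has 967 sites in one city. If as many as $m$ of the $N$ sites lie within the interference range of one site, the variance bound in WSCA is of order $m/N$. A footnote to their Section 4 anticipates that the root-$N$ rate is lost when $m$ grows, and leaves that case open.

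The bound $m/N$ treats the circle averages as unrelated bounded variables. In fact they are all computed from one outcome field, and circles around nearby sites sweep over the same ground as the radius varies. We ask how much this constraint improves the bound. For bounded outcomes, Bernoulli assignment and a finite interference range, the worst-case mean squared errors have the following orders.

| Target | Distance | Horvitz–Thompson and Hajek | Best estimator |
|---|---|---|---|
| One circle | any norm | $m/N$ | $m/N$ |
| One donut of width $\kappa$ | any norm | $\min\{m,1/\kappa\}/N$ | $\min\{m,1/\kappa\}/N$ |
| Curve in $L^q$, $1\le q\le2$ | Euclidean | $1/N$ | $1/N$ |
| Curve in $L^q$, $2<q<\infty$ | Euclidean | $m^{1-2/q}/N$ | $m^{1-2/q}/N$ |
| Curve in $L^2$ | Manhattan | $m/N$ | $\min\{m,\log N\}/N$ |

The third row needs no spacing, smoothing or smoothness, and it has no logarithmic factor. The other rows show where this improvement ends. In particular, WSCA allow a general metric, and the choice does not affect their rate. Once spacing is dropped, the same estimator of the curve is uniformly root-$N$ consistent under one common metric and can be inconsistent under another.

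Three bodies of work bear on these results. The first is estimation under unknown interference. The bound $m/N$ is a dependency-graph bound of the kind developed by Sävje, Aronow and Hudgens (2021). Kandiros, Harshaw and Sävje (2026) bound minimax risks for network experiments through a conflict graph. Neither analysis involves averages of a common field.

The second concerns spatial treatments. Pollmann (2020) develops design-based estimators for distance bins. Faridani and Leung (2026) find the optimal rate, over designs and linear estimators, for the effect of an isolated intervention on a fixed annulus. They allow unbounded interference, and their rate depends on the size of the region and not on the number of candidate sites. Watson et al. (2026) study distance curves in an additive model. Sadeghpour and Hartman (2026) study interpolation error in circle averages and retain the spacing assumption. To our knowledge, minimax rates for the AME curve without spacing, and their dependence on the metric, are new.

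The third supplies our tools. We use the circular maximal theorem of Bourgain (1986), carried over to a stationary random field by the transference argument of Calderón (1968). See Lacey (1995) for ergodic averages on circles. Controlling functions of distance through circular means of a Fourier transform is an idea from work on distance sets (Mattila, 1987; Liu, 2019). Our bound for unbiased estimators follows the model-averaging idea of Godambe and Joshi (1965).

Sections 2–4 give the setting, the targets and the assumptions. Section 5 states the rates, and Section 6 discusses their scope. Proofs are in the appendix.

## 2 Setting

The intervention nodes are distinct points $x_1,\dots,x_N\in\mathbb R^2$, with $N\ge2$. We call this configuration the *layout*. Each assignment $\mathbf z\in\{0,1\}^N$ determines a nonrandom outcome field $\mathbf Y(\mathbf z)=(Y_x(\mathbf z))_{x\in\mathbb R^2}$. We observe the random assignment $\mathbf Z$ and the field $\mathbf Y=\mathbf Y(\mathbf Z)$.

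Distance is measured by a norm $\|\cdot\|$ with unit ball $K$ of area $|K|$. If $U$ is uniform on $K$, then $U/\|U\|$ and $\|U\|$ are independent. Denote their laws by $\sigma$ and $\rho$, so that $\rho(dr)=2r\,dr$ on $[0,1]$. The circle average of radius $r$ at node $i$ is
$$
\mu_i(\mathbf Y;r)=\int Y_{x_i+ru}\,\sigma(du).
$$
For the Euclidean and Manhattan norms, $\sigma$ is normalized arc length. For every norm, averaging $\mu_i$ over an interval of radii with weight $\rho$ gives the area average over the corresponding donut.

We call a norm *curved* if its unit circle is $C^\infty$ with everywhere positive curvature. The Euclidean norm is the main example. We call a norm *flat-sided* if its unit circle contains a line segment. Examples are the Manhattan norm, the chessboard norm, and the octagonal norm given by eight-neighbor paths on a uniform raster.

## 3 Defining the effect curve and its loss

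The AME at distance $r$ is
$$
\tau(r)=\frac1N\sum_{i=1}^N\Big(\mathrm E[\mu_i(\mathbf Y;r)\mid Z_i=1]-\mathrm E[\mu_i(\mathbf Y;r)\mid Z_i=0]\Big).
$$

We measure error in two ways. For an interval $J=[r_0,r_0+\kappa]$, let
$$
\Lambda_Jf=\rho(J)^{-1}\int_Jf\,d\rho\quad(\kappa>0),\qquad \Lambda_Jf=f(r_0)\quad(\kappa=0).
$$
Then $\Lambda_J\tau$ is the donut or circle AME of WSCA, and the associated loss is $|\Lambda_J(\hat\tau-\tau)|^2$. For the whole curve the loss is $\|\hat\tau-\tau\|_q^2$, where $\|\cdot\|_q$ is the norm of $L^q(\rho)$. When $q=2$, this is integrated squared error with each distance weighted by the area it represents.

## 4 Inferential assumptions

**C1 (Bernoulli design).** The $Z_i$ are independent, with common treatment probability $p\in(0,1)$.

**C2 (Bounded outcomes).** Each field $\mathbf Y(\mathbf z)$ is Borel, and $|Y_x(\mathbf z)|\le1$.

**C3 (Finite range).** $Y_x(\mathbf z)$ depends only on those $z_j$ with $\|x-x_j\|\le1$.

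The constants in C2 and C3 fix the units of outcome and distance. C3 is the sufficient condition that WSCA give for their local interference assumption. It allows arbitrary interactions among the nodes in range. It also implies $\tau(r)=0$ for $r>1$, so our loss covers the entire curve.

**C4 (Crowding at most $m$).** Each node has at most $m$ nodes, itself included, within distance 1.

The spacing assumption of WSCA keeps $m$ bounded. We allow every integer $1\le m\le N$. When $m=N$, C4 is no restriction.

An estimator may use the data, the layout, the norm, the range and $p$. Write $\mathcal R_J(\hat\tau)$ and $\mathcal R_q(\hat\tau)$ for the supremum of its expected loss over all layouts and potential outcomes satisfying C1–C4. Write $\mathcal R_J^*$ and $\mathcal R_q^*$ for the infima over estimators.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on the norm, on $p$, and on $q$ or $r_0$ where these appear. They never depend on $N$, $m$ or $\kappa$.

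## 5 Estimation and lower bounds

Put $w=1/\{p(1-p)\}$ and $W_i=w(Z_i-p)$. The Horvitz–Thompson estimator is
$$
\hat\tau_{\rm HT}(r)=\frac1N\sum_{i=1}^NW_i\,\mu_i(\mathbf Y;r),
$$
and it is unbiased under C1. The Hajek estimator $\hat\tau_{\rm HA}(r)$ is the mean of $\mu_i(\mathbf Y;r)$ over treated nodes minus its mean over control nodes. An empty mean is set to zero.

We start with a single distance.

**Proposition 1 (Circles and donuts).** *Assume C1–C4, with any norm. Fix $r_0\in(0,1)$, and let $J=[r_0,r_0+\kappa]$ with $0\le\kappa\le(1-r_0)/6$. Then, with $1/0=\infty$,*
$$
\mathcal R_J^*\asymp\mathcal R_J(\hat\tau_{\rm HT})\asymp\mathcal R_J(\hat\tau_{\rm HA})\asymp\frac{\min\{m,1/\kappa\}}N .
$$

For an exact circle, bounded crowding is thus necessary for a uniform root-$N$ rate, and $m=o(N)$ is necessary for uniform consistency. The least favorable outcomes give each node its own thin arc. These arcs have width of order $1/m$, so they cause trouble only in a narrow band of distances. The next result shows that, for curved norms, no choice of outcomes can cause trouble at most distances at once.

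**Proposition 2 (The curve under a curved norm).** *Assume C1–C4, with a curved norm. For $1\le q<\infty$,*
$$
\mathcal R_q^*\asymp\mathcal R_q(\hat\tau_{\rm HT})\asymp\mathcal R_q(\hat\tau_{\rm HA})\asymp\frac{m^{(1-2/q)_+}}N .
$$
*In particular, under C1–C3 alone, both estimators satisfy $\mathrm E\|\hat\tau-\tau\|_2^2\le C/N$ on every layout. The lower bound on $\mathcal R_q^*$ holds for all norms.*

By Markov's inequality, for any given layout and outcomes, the mean squared error at distance $r$ is at most $C/(\epsilon N)$ outside a set of distances of $\rho$-measure at most $\epsilon$. Proposition 1 shows that this exceptional set can contain any distance in $(0,1)$ named in advance.

The difficulty in Proposition 2 is that the field may respond to the assignment. On a crowded layout there may be a plane wave with its crests at the treated nodes and its troughs at the controls, and the realized field may be that wave. A curved circle averages over all directions, and Bourgain's theorem implies that such alignment is unlikely in many directions at a common wavelength. A flat side gives positive weight to one direction, which changes the answer.

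**Proposition 3 (Unbiased estimation under a flat-sided norm).** *Assume C1–C4, with a flat-sided norm. If $\mathrm E\hat\tau=\tau$ in $L^2(\rho)$ for all admissible layouts and outcomes, then $\mathcal R_2(\hat\tau)\ge cm/N$. Moreover,*
$$
\mathcal R_2(\hat\tau_{\rm HT})\asymp\mathcal R_2(\hat\tau_{\rm HA})\asymp m/N .
$$

A small bias removes most of this loss. Partition the plane into the half-open unit squares $Q$ of the integer grid, which we call *cells*. Let
$$
I_Q=\{i:\|x_i-x\|\le1\text{ for some }x\in Q\},\qquad n_Q=|I_Q|,
$$
and omit cells with $n_Q=0$. Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\mathcal Ff(\xi)=\int f(x)\mathrm e(-\xi\cdot x)\,dx$. Define
$$
Y^Q(x)=Y_x\mathbf 1\{x\in Q\},\qquad S_Q(\xi)=\sum_{i\in I_Q}W_i\,\mathrm e(\xi\cdot x_i),\qquad Pf(r)=\int f(ru)\,\sigma(du).
$$
The sum $S_Q(\xi)$ measures local treatment imbalance at frequency $\xi$. As shown in Section A.1,
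$$
\hat\tau_{\rm HT}=\frac1N\sum_QP\mathcal F^{-1}\big(S_Q\,\mathcal FY^Q\big).\tag{1}
$$
The *truncated estimator* $\hat\tau_{\rm TR}$ drops badly imbalanced frequencies. It replaces $S_Q$ in (1) by
$$
\tilde S_Q=S_Q\,\mathbf 1\{|S_Q|^2\le w^2n_Qt_Q\},\qquad t_Q=2+2\log(N/n_Q).
$$
This estimator is still linear in the outcomes.

**Proposition 4 (The minimax rate under a flat-sided norm).** *Assume C1–C4. For every norm, $\mathcal R_2(\hat\tau_{\rm TR})\le C\min\{m,\log N\}/N$. For every flat-sided norm,*
$$
\mathcal R_2^*\asymp\mathcal R_2(\hat\tau_{\rm TR})\asymp\frac{\min\{m,\log N\}}N .
$$

Hence, under a flat-sided norm, no estimator is uniformly root-$N$ consistent for the curve once $m\to\infty$.

## 6 Extensions

### 6.1 The size of the curve

Bounded outcomes cannot respond strongly to each of many nearby nodes. Crowding therefore limits the curve itself, and the rates should be read against that limit.

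**Proposition 5 (Size of the curve).** *Assume C1–C3, with any norm. If the nodes can be divided into $M$ groups of diameter at most 1, then $\|\tau\|_2^2\le CM/N$. If $M$ divides $N$, then $\|\tau\|_2^2\ge cM/N$ for some admissible outcomes on such a layout with crowding $m=N/M$.*

Consider $N/m$ groups of $m$ nodes. The estimate zero then has risk $O(1/m)$, and the bound $m/N$ improves on it only when $m=o(\sqrt N)$. For curved norms, Proposition 2 improves on it whenever $m=o(N)$, that is, whenever the number of groups grows. If that number stays bounded, the curve is no larger in order than the error bound.

### 6.2 Resolution and scope

The example behind Propositions 3 and 4 uses groups of $n$ nodes and stripes of wavelength about $8^{-n}$. Proposition 4 takes $n=O(\log N)$, so its wavelengths are at least an inverse power of $N$. Proposition 3 takes $n=m$ and uses exponentially fine stripes. We do not claim that a coarse raster can produce the full factor $m$ there.

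The upper bounds hold for rasters of every resolution. As in WSCA, the observed field defines the outcome, so interpolation error is not included.

## 7 Conclusion

Under Bernoulli assignment, bounded outcomes and a finite interference range, the need for node spacing depends on the target and on the metric. A uniform root-$N$ rate requires spacing at an exact distance inside the range, and for the curve in $L^q$ with $q>2$. It does not require spacing for a donut of fixed width, or for the curve in $L^2$ under a curved norm. Under a flat-sided norm, crowding multiplies the integrated risk by at least order $m$ for unbiased estimators, and by order $\min\{m,\log N\}$ for the best estimator.

These results concern estimation error. Limit distributions on crowded layouts, polygon interventions, and exact rates for the curve under norms in neither class are not treated here.

## Appendix A: Analytical Results

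Sections A.1–A.4 prove the upper bounds, Sections A.5–A.7 the lower bounds, and Section A.8 Proposition 5. We write $\|\cdot\|_{L^2}$ for the norm of $L^2(\mathbb R^2)$, and put $p_*=\min\{p,1-p\}$. Two facts are used throughout.

- The $W_i$ are independent, with mean zero and variance $w$. Each lies in an interval of length $w$, and $1\le|W_i|\le w$.
- By Jensen's inequality, $\|Pf\|_2^2\le|K|^{-1}\|f\|_{L^2}^2$.

### A.1 Decomposition into cells

Let $F_Q(u)=\sum_{i\in I_Q}W_iY^Q(x_i+u)$. If $\|u\|\le1$ and $x_i+u\in Q$, then $i\in I_Q$. Hence
$$
\hat\tau_{\rm HT}(r)=\frac1N\sum_QPF_Q(r)\qquad\text{for every }r\in[0,1].
$$
Since $\mathcal FF_Q=S_Q\,\mathcal FY^Q$, this proves (1). By C3, both $Y^Q$ and $F_Q$ depend only on $(Z_i)_{i\in I_Q}$. By C2,
$$
\|Y^Q\|_{L^2}\le1,\qquad\sup_r|PF_Q(r)|\le wn_Q.\tag{2}
$$

**Lemma A.1.** *Under C1 and C4, $\sum_Qn_Q\le CN$ and $n_Q\le Cm$. If $2\le q<\infty$ and each $H_Q\in L^q(\rho)$ is a function of $(Z_i)_{i\in I_Q}$, then*
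$$
\mathrm E\Big\|\sum_Q(H_Q-\mathrm EH_Q)\Big\|_q^2\le C\sum_Q\mathrm E\|H_Q\|_q^2 .
$$
*The same holds for real-valued $H_Q$.*

*Proof.* The ball $x_i+K$ meets at most $C$ cells, which gives the first bound. The set $Q+K$ can be covered by $C$ sets of diameter at most 1. Each contains at most $m$ nodes, which gives the second.

Color the cells by their grid coordinates modulo a large integer depending only on the norm, so that distinct cells of one color are more than 2 apart. Within a color the sets $I_Q$ are disjoint, and so the $H_Q$ are independent. The space $L^q$ has type 2: independent centered $X_j\in L^q$ satisfy $\mathrm E\|\sum X_j\|_q^2\le C_q\sum\mathrm E\|X_j\|_q^2$ (Ledoux and Talagrand, 1991, Chapter 9). Apply this within each color and sum over the finitely many colors. Real variables are the case of constant functions. ∎

**Lemma A.2.** *Under C1 and C2, $\mathrm E\sup_r|\hat\tau_{\rm HA}(r)-\hat\tau_{\rm HT}(r)|^2\le w/N$.*

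*Proof.* Let $\hat p=N^{-1}\sum_iZ_i$, and let $\bar\mu^1,\bar\mu^0$ be the two group means. The difference equals
$$
\bar\mu^1\Big(1-\frac{\hat p}p\Big)-\bar\mu^0\Big(1-\frac{1-\hat p}{1-p}\Big).
$$
Its absolute value is at most $w|\hat p-p|$, whose second moment is $w/N$. ∎

All claimed rates are at least $c/N$. Upper bounds for $\hat\tau_{\rm HT}$ therefore carry over to $\hat\tau_{\rm HA}$.

### A.2 Two inequalities for curved norms

In this subsection the norm is curved. Let $K_*=\{\xi:\xi\cdot u\le1\text{ for all }u\in K\}$ be the dual ball, and define $\sigma_*$ from $K_*$ as $\sigma$ was defined from $K$. The dual of a curved norm is curved. Both $\sigma$ and $\sigma_*$ have smooth positive densities with respect to arc length. In polar coordinates $\xi=\lambda\theta$, we have $d\xi=2|K_*|\,\lambda\,d\lambda\,\sigma_*(d\theta)$.

We use two published results.

*Circular maximal theorem* (Bourgain, 1986). The maximal operator over dilates of a smooth, centrally symmetric, closed convex curve with nonvanishing curvature is bounded on $L^s(\mathbb R^2)$ for $s>2$. In particular, for continuous, compactly supported $f$,
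$$
\int\Big(\sup_{\lambda>0}\int|f(y+\lambda\theta)|\,\sigma_*(d\theta)\Big)^3dy\le C\int|f|^3.\tag{3}
$$

*Stationary phase* (Hörmander, 1983, Section 7.7). Put $\phi(\xi)=\int\mathrm e(\xi\cdot u)\,\sigma(du)$. For $\theta\in\partial K_*$, the function $u\mapsto\theta\cdot u$ has exactly two critical points on $\partial K$. They are nondegenerate, with values $\pm1$. Consequently there are bounded continuous functions $\alpha_\pm$ such that, for all $s>0$ and $\theta\in\partial K_*$,
$$
\big|s^{1/2}\phi(s\theta)-\alpha_+(\theta)\mathrm e(s)-\alpha_-(\theta)\mathrm e(-s)\big|\le C\min\{1,1/s\}.\tag{4}
$$

**Lemma A.3.** *For any points $x_1,\dots,x_n$, the sum $S(\xi)=\sum_{j\le n}W_j\mathrm e(\xi\cdot x_j)$ satisfies*
$$
\mathrm E\sup_{\lambda>0}\int|S(\lambda\theta)|^2\,\sigma_*(d\theta)\le Cn ,
$$
*where $C$ does not depend on the points.*

*Proof.* For $a\in\mathbb C^n$, define the convex function
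$$
\Phi(a)=\sup_{\lambda>0}\int\Big|\sum_ja_j\mathrm e(\lambda\theta\cdot x_j)\Big|^2\sigma_*(d\theta).
$$
Products of vectors below are coordinatewise.

Let $\omega_1,\dots,\omega_n$ be independent and uniform on the complex unit circle. Put
$$
G(\xi)=\Big|\sum_ja_j\omega_j\mathrm e(\xi\cdot x_j)\Big|^2,\qquad G_L(y)=\sup_{0<\lambda\le L}\int G(y+\lambda\theta)\,\sigma_*(d\theta).
$$
Translating $\xi$ multiplies each $\omega_j$ by a constant of modulus one. Hence $G$ and $G_L$ are stationary.

Apply (3) to $G$ times a continuous cutoff that takes values in $[0,1]$, equals 1 on $2LK_*$, and vanishes outside $3LK_*$. This gives $\int_{LK_*}G_L^3\le C\int_{3LK_*}G^3$. Taking expectations and dividing by $|LK_*|$,
$$
\mathrm EG_L(0)^3\le9C\,\mathrm EG(0)^3\le54C\Big(\sum_j|a_j|^2\Big)^3 .
$$
For the last step, expand the sixth power. A term has nonzero mean only if its three conjugated indices are a permutation of the other three. Letting $L\to\infty$ and using Jensen's inequality gives $\mathrm E\Phi(\omega a)\le C\sum_j|a_j|^2$.

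Next let $\varepsilon_j=\operatorname{sign}\operatorname{Re}\omega_j$. These are independent uniform signs, and $\mathrm E[\omega\mid\varepsilon]=(2/\pi)\varepsilon$. By convexity,
$$
\mathrm E\Phi(\varepsilon a)\le(\pi/2)^2\,\mathrm E\Phi(\omega a)\le C\sum_j|a_j|^2 .
$$
Finally, let $W'$ be an independent copy of $W$, with both independent of $\varepsilon$. Convexity and symmetry give
$$
\mathrm E\Phi(W)\le\mathrm E\Phi(W-W')=\mathrm E\Phi\big(\varepsilon(W-W')\big)\le2Cwn .\qquad∎
$$

**Lemma A.4.** *For $f\in L^2(\mathbb R^2)$, let $B(\lambda)=\lambda^{1/2}\int|\mathcal Ff(\lambda\theta)|\,\sigma_*(d\theta)$. Then $\|Pf\|_2^2\le C\int_0^\infty B(\lambda)^2\,d\lambda$.*

*Proof.* The square roots of both sides are seminorms bounded by $C\|f\|_{L^2}$. We may therefore assume that $f$ is a Schwartz function. By Fourier inversion,
$$
r^{1/2}Pf(r)=2|K_*|\int_0^\infty\!\!\int\lambda^{1/2}\mathcal Ff(\lambda\theta)\,(r\lambda)^{1/2}\phi(r\lambda\theta)\,\sigma_*(d\theta)\,d\lambda .
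$$
Insert (4). Each of the two main terms is the one-dimensional Fourier transform, evaluated at $\mp r$, of a function on $(0,\infty)$ bounded by $CB(\lambda)$. By Plancherel's theorem, its norm in $L^2(dr)$ is at most $C\|B\|_{L^2(0,\infty)}$.

The remainder is bounded by a constant times
$$
\int_0^\infty B(\lambda)\min\Big\{1,\frac1{r\lambda}\Big\}\,d\lambda=\int_0^\infty\frac{B(s/r)}r\min\{1,1/s\}\,ds .
$$
The function $r\mapsto B(s/r)/r$ has $L^2(0,\infty)$ norm $s^{-1/2}\|B\|_{L^2(0,\infty)}$. Minkowski's inequality therefore bounds the norm of the last display by $4\|B\|_{L^2(0,\infty)}$. The lemma follows, because $\|Pf\|_2^2=2\int_0^1|r^{1/2}Pf(r)|^2dr$. ∎

### A.3 Upper bounds in Propositions 1–3

*Proposition 3, and the bound $m/N$ in Proposition 1.* By (2) and Lemma A.1, both $\mathcal R_J(\hat\tau_{\rm HT})$ and $\mathcal R_2(\hat\tau_{\rm HT})$ are at most $Cm/N$, since $\sum_Qn_Q^2\le CmN$.

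*The bound $1/(\kappa N)$ in Proposition 1.* For $\kappa>0$, let $\psi(u)=\mathbf 1\{\|u\|\in J\}/(|K|\rho(J))$. Then
$$
\Lambda_JPF_Q=\int Y^Q(x)\sum_{i\in I_Q}W_i\,\psi(x-x_i)\,dx .
$$
Apply Cauchy–Schwarz and (2), and then take expectations:
$$
\mathrm E|\Lambda_JPF_Q|^2\le wn_Q\|\psi\|_{L^2}^2=\frac{wn_Q}{|K|\rho(J)} .
$$
Since $\rho(J)\ge2r_0\kappa$, Lemma A.1 gives the bound.

*Proposition 2.* Apply Lemma A.4 to $F_Q$, and use Cauchy–Schwarz in $\theta$:
$$
\|PF_Q\|_2^2\le C\Big(\sup_{\lambda>0}\int|S_Q(\lambda\theta)|^2\sigma_*(d\theta)\Big)\|\mathcal FY^Q\|_{L^2}^2 .
$$
The last factor is at most 1 for every assignment. Lemma A.3 therefore gives $\mathrm E\|PF_Q\|_2^2\le Cn_Q$, however $Y^Q$ depends on $\mathbf Z$.

For $q\ge2$, we have $\|f\|_q^2\le\|f\|_\infty^{2-4/q}\|f\|_2^{4/q}$. With (2) and Jensen's inequality, this yields
$$
\mathrm E\|PF_Q\|_q^2\le Cn_Q^{2-2/q}\le Cm^{1-2/q}n_Q .
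$$
Lemma A.1 now gives $\mathcal R_q(\hat\tau_{\rm HT})\le Cm^{1-2/q}/N$. For $q<2$, use $\|\cdot\|_q\le\|\cdot\|_2$. ∎

### A.4 Upper bound in Proposition 4

The norm is now arbitrary. We have $|\tilde S_Q|^2\le w^2n_Q\min\{n_Q,t_Q\}$. Plancherel's theorem, (2) and Lemma A.1 give
$$
\mathrm E\|\hat\tau_{\rm TR}-\mathrm E\hat\tau_{\rm TR}\|_2^2\le\frac C{N^2}\sum_Qn_Q\min\{n_Q,t_Q\}\le\frac{C\min\{m,\log N\}}N .
$$

For the bias, fix $\xi$ and put $V=|S_Q(\xi)|^2/(w^2n_Q)$. Hoeffding's inequality, applied to the real and imaginary parts of $S_Q(\xi)$, gives $\Pr(V>t)\le4\exp(-t)$. Therefore
$$
\mathrm E[V\mathbf 1\{V>t_Q\}]\le4(t_Q+1)\exp(-t_Q)\le8\exp(-t_Q/2)\le3n_Q/N .
$$
By Cauchy–Schwarz at each frequency,
$$
\big\|\mathrm E[(S_Q-\tilde S_Q)\mathcal FY^Q]\big\|_{L^2}^2\le\sup_\xi\mathrm E|S_Q(\xi)-\tilde S_Q(\xi)|^2\cdot\mathrm E\|Y^Q\|_{L^2}^2\le\frac{3w^2n_Q^2}N .
$$
Since $\hat\tau_{\rm HT}$ is unbiased, the triangle inequality gives
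$$
\|\mathrm E\hat\tau_{\rm TR}-\tau\|_2\le CN^{-3/2}\sum_Qn_Q\le CN^{-1/2}.
$$
Adding the variance and the squared bias completes the proof. ∎

### A.5 Lower bounds from replicated groups

A *template* of size $n\le m$ consists of distinct points $x_1,\dots,x_n$ at mutual distance at most 1, together with Borel fields $y(s)$ indexed by $s\in\{0,1\}^n$. Each field is bounded by 1 in absolute value and vanishes outside $\bigcap_i(x_i+K)$. Let $a(s)$ be the Bernoulli probability of $s$, and define the curve
$$
h_s(r)=\sum_{i=1}^nw(s_i-p)\,\mu_i(y(s);r).
$$

Place $M=\lfloor N/n\rfloor$ translates of the template, called groups, at mutual distance greater than 2. Put each remaining node more than 2 away from all other nodes. This layout satisfies C4, and $Mn\ge N/2$.

Let $\mathbf z^g$ be the assignment in group $g$, and let $y^g$ denote the translated fields. For any numbers $\eta_{g,s}\in[-1,1]$, the outcomes
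$$
\mathbf Y(\mathbf z)=\sum_{g=1}^M\eta_{g,\mathbf z^g}\,y^g(\mathbf z^g)
$$
satisfy C2 and C3. Their effect curve on $[0,1]$ is
$$
\tau_\eta=\frac1N\sum_{g=1}^M\sum_s\eta_{g,s}\,a(s)\,h_s.\tag{5}
$$
The data depend on $\eta$ only through the $M$ numbers $\eta_{g,\mathbf Z^g}$.

**Lemma A.5 (All estimators).** *Let $E_1,\dots,E_k\subset\{0,1\}^n$ be disjoint. Put $a_l=\sum_{s\in E_l}a(s)$ and $v_l=\sum_{s\in E_l}a(s)h_s$. Let $\Lambda$ be a linear map from curves to a Hilbert space with norm $|\cdot|$. Every estimator $T$ satisfies*
$$
\sup_\eta\mathrm E|T-\Lambda\tau_\eta|^2\ge\frac{M^2}{6N^2}\sum_{l=1}^k\frac{(1-a_l)^2}{Ma_l+2}\,|\Lambda v_l|^2 .
$$

*Proof.* Draw $\pi_1,\dots,\pi_k$ independently and uniformly from $[0,1]$. Given these, draw independent $\beta_{g,l}\sim\text{Bernoulli}(\pi_l)$. All of these variables are independent of $\mathbf Z$. Set $\eta_{g,s}=\beta_{g,l}$ for $s\in E_l$, and $\eta_{g,s}=0$ if $s$ lies in no $E_l$. By (5),
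$$
\tau_\eta=\frac1N\sum_lD_lv_l,\qquad D_l=\sum_g\beta_{g,l}.
$$

Let $\mathcal D$ consist of $\mathbf Z$ and all $\beta_{g,l}$ with $\mathbf Z^g\in E_l$. The observed data are a function of $\mathcal D$. Given $\mathcal D$, the variables $D_1,\dots,D_k$ remain independent. The Bayes risk is therefore at least
$$
N^{-2}\sum_l|\Lambda v_l|^2\,\mathrm E\operatorname{Var}(D_l\mid\mathcal D).
$$

Let $M_l=\#\{g:\mathbf Z^g\in E_l\}$. Conditioning further on $\pi_l$ shows that
$$
\operatorname{Var}(D_l\mid\mathcal D)\ge(M-M_l)^2\operatorname{Var}(\pi_l\mid\mathcal D).
$$
Under a uniform prior, the expected posterior variance after $j$ Bernoulli observations is $1/\{6(j+2)\}$. The function $x\mapsto(M-x)^2/(x+2)$ is convex on $[0,M]$, and $\mathrm EM_l=Ma_l$. Hence
$$
\mathrm E\operatorname{Var}(D_l\mid\mathcal D)\ge\mathrm E\frac{(M-M_l)^2}{6(M_l+2)}\ge\frac{M^2(1-a_l)^2}{6(Ma_l+2)} .
$$
The supremum of the risk is at least the Bayes risk. ∎

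**Lemma A.6 (Unbiased estimators).** *If an $L^2(\rho)$-valued estimator $T$ has mean $\tau_\eta$ for every $\eta$, then*
$$
\sup_\eta\mathrm E\|T-\tau_\eta\|_2^2\ge\frac M{N^2}\sum_sa(s)\{1-a(s)\}^2\|h_s\|_2^2 .
$$

*Proof.* By Jensen's inequality we may assume that $T$ uses no auxiliary randomization. Let the $\eta_{g,s}$ be independent uniform signs. Write $T(\mathbf z,\eta)$ for the estimate, and put $T_g(\mathbf z)=\mathrm E_\eta[\eta_{g,\mathbf z^g}T(\mathbf z,\eta)]$.

Multiply the identity $\mathrm E_{\mathbf Z}T=\tau_\eta$ by $\eta_{g,s}$ and average over $\eta$. If $\mathbf z^g\ne s$, then $T(\mathbf z,\eta)$ does not depend on $\eta_{g,s}$, so that assignment contributes zero. By (5),
$$
\mathrm E[T_g(\mathbf Z)\mid\mathbf Z^g=s]=h_s/N .
$$
For fixed $\mathbf z$, the signs $\eta_{g,\mathbf z^g}$, $g\le M$, are orthonormal. Bessel's inequality gives
$$
\mathrm E_\eta\|T(\mathbf z,\eta)-\tau_\eta\|_2^2\ge\sum_g\big\|T_g(\mathbf z)-a(\mathbf z^g)h_{\mathbf z^g}/N\big\|_2^2 .
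$$
Average over $\mathbf Z$, and apply Jensen's inequality to term $g$ conditionally on $\mathbf Z^g$. ∎

### A.6 Lower bounds in Propositions 1 and 2

The norm is arbitrary. Let
$$
n=\min\Big\{m,\Big\lfloor\frac{1-r_0}{6\kappa}\Big\rfloor\Big\},\qquad\delta=\frac{1-r_0}{2n},
$$
with $n=m$ when $\kappa=0$. Then $n\ge1$, $n\ge c\min\{m,1/\kappa\}$ and $\kappa\le\delta/3$. Fix a unit vector $u_0$, and define
$$
x_i=i\delta u_0,\qquad\Gamma=\{u\in\partial K:\|u-u_0\|\le1/2\},\qquad A_i=\{x_i+ru:r\in J,\ u\in\Gamma\}.
$$
Note that $\sigma(\Gamma)>0$. Every point of $A_i$ lies within $r_0+n\delta\le1$ of every $x_j$.

The sets $A_i$ are disjoint. To see this, take $x=x_i+ru\in A_i$ and $j<i$. Let $\ell$ be a linear functional of norm one with $\ell(u)=1$. Then $\ell(u_0)\ge1/2$, and so
$$
\|x-x_j\|\ge\ell\big(ru+(i-j)\delta u_0\big)\ge r+\delta/2>r_0+\kappa .
$$
Thus $x\notin A_j$, and $y(s)=\sum_j(s_j-p)\mathbf 1_{A_j}$ defines a template.

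Use Lemma A.5 with $k=1$ and $E_1=\{s:s_1=1\}$. Then $a_1=p$ and
$$
v_1(r)=\sum_{i,j}\mathrm E[Z_1W_i(Z_j-p)]\;\sigma\{u:x_i+ru\in A_j\}.
$$
If $i\ne j$, at least one of these indices differs from 1. It contributes an independent centered factor, so the expectation vanishes. The expectation equals $p$ if $i=j\ne1$, and $1-p$ if $i=j=1$. Hence
$$
v_1(r)\ge p_*\sigma(\Gamma)\,n\qquad\text{for all }r\in J.\tag{6}
$$
Taking $\Lambda=\Lambda_J$ and using $Mp+2\le3M$, we obtain $\mathcal R_J^*\ge cMn^2/N^2\ge cn/N$. This proves Proposition 1.

For Proposition 2, Hölder's inequality gives $\|f\|_q\ge\rho(J)^{1/q}|\Lambda_Jf|$. Take $r_0=1/2$ and $\kappa=1/(12n)$, for any integer $1\le n\le m$. Since $\rho(J)\ge\kappa$,
$$
\mathcal R_q^*\ge\kappa^{2/q}\,\mathcal R_J^*\ge cn^{1-2/q}/N .
$$
Choose $n=1$ if $q\le2$, and $n=m$ if $q>2$. ∎

### A.7 Lower bounds in Propositions 3 and 4

**Lemma A.7.** *For a flat-sided norm and every $n\ge1$, there is a template of size $n$ with $\|h_s\|_2\ge cn$ for all $s\in\{0,1\}^n$.*

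*Proof.* Choose linearly independent $u_0,u_1$ such that $\|u_0+t'u_1\|=1$ for $|t'|\le8$. Put $b_i=8^{-i}$ and $x_i=b_iu_0$. Let
$$
\lambda_s=8^n+4\sum_{j=1}^n(1-s_j)8^{j-1}.
$$
At the point $x=tu_0+t'u_1$, define
$$
y_x(s)=\cos(2\pi\lambda_st)\;\mathbf 1\{1/4\le t\le3/4,\ |t'|\le1\}.
$$
On this parallelogram $t-b_i\ge1/8$. Hence $|t'|/(t-b_i)\le8$, and $\|x-x_i\|=t-b_i\le3/4$. In particular, these fields define a template.

Fix $r\in[1/4,1/2]$. By the preceding identity, a point $x_i+ru$ with $\|u\|=1$ lies in the parallelogram exactly when $u=u_0+t''u_1$ with $|t''|\le1/r$. Its coordinate $t$ is then $r+b_i$. Let $\gamma(r)$ be the $\sigma$-measure of this set of directions. It does not depend on $i$ or $n$, and $\gamma(r)\ge\gamma(1/2)>0$. We obtain
$$
h_s(r)=\gamma(r)\operatorname{Re}\{\mathrm e(\lambda_sr)\,\Sigma_s\},\qquad\Sigma_s=\sum_{i=1}^nw(s_i-p)\,\mathrm e(\lambda_sb_i).
$$

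Modulo 1,
$$
\lambda_sb_i\equiv\frac{1-s_i}2+4\sum_{j<i}(1-s_j)8^{j-1-i},
$$
and the last term lies in $[0,1/14]$. Thus $\cos(2\pi\lambda_sb_i)$ has the sign of $s_i-p$, and its absolute value is at least $\cos(\pi/7)>0.9$. Since $w|s_i-p|\ge1$, we have $\operatorname{Re}\Sigma_s\ge0.9n$.

Finally, $\lambda_s$ is a positive multiple of 4, so $[1/4,1/2]$ consists of whole periods of $\mathrm e(\lambda_sr)$. The density of $\rho$ is at least $1/2$ on this interval. Therefore
$$
\|h_s\|_2^2\ge\gamma(1/2)^2|\Sigma_s|^2/16\ge cn^2 .\qquad∎
$$

*Proof of Proposition 3.* Apply Lemma A.6 to this template with $n=m$. Since $1-a(s)\ge p_*$, every unbiased estimator has worst-case risk at least $cMm^2/N^2\ge cm/N$. This includes $\hat\tau_{\rm HT}$.

For the Hajek estimator, Section A.6 gives $\mathcal R_2(\hat\tau_{\rm HA})\ge c/N$. Combining this with Lemma A.2,
$$
cm/N\le\mathcal R_2(\hat\tau_{\rm HT})\le2\mathcal R_2(\hat\tau_{\rm HA})+2w/N\le C\,\mathcal R_2(\hat\tau_{\rm HA}).
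$$
The upper bounds were proved in Section A.3. ∎

*Proof of Proposition 4.* Use the same template with
$$
n=\min\Big\{m,\ \max\Big\{1,\Big\lfloor\frac{\log N}{2\log(1/p_*)}\Big\rfloor\Big\}\Big\}.
$$
Then $n\ge c\min\{m,\log N\}$ and $n\le\sqrt N$. Also $a(s)\ge p_*^n\ge p_*N^{-1/2}$. Since $M\ge\sqrt N/2$, it follows that $Ma(s)\ge p_*/2$. Hence $Ma(s)+2\le CMa(s)$ for every $s$.

Apply Lemma A.5 with the $2^n$ singletons as the sets $E_l$, and with $\Lambda$ the natural map into $L^2(\rho)$. The curves $v_l$ are then $a(s)h_s$, and
$$
\mathcal R_2^*\ge\frac{cM^2}{N^2}\sum_s\frac{a(s)^2n^2}{Ma(s)}=\frac{cMn^2}{N^2}\ge\frac{c\min\{m,\log N\}}N .
$$
Section A.4 gives the matching upper bound. ∎

### A.8 Proof of Proposition 5

We have $\mathrm E|S_Q(\xi)|^2=wn_Q$ for every $\xi$. Cauchy–Schwarz at each frequency and (2) give $\|\mathrm EF_Q\|_{L^2}^2\le wn_Q$. If the nodes form $M$ groups of diameter at most 1, then at most $CM$ cells have $n_Q>0$. Therefore
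$$
\|\tau\|_2\le\frac CN\sum_Q\sqrt{n_Q}\le\frac CN\Big(M\sum_Qn_Q\Big)^{1/2}\le C\sqrt{M/N}.
$$

For the converse, take the template of Section A.6 with $n=m=N/M$, $r_0=1/2$ and $\kappa=1/(12m)$. Set $\eta_{g,s}=s_1$. By (5) and (6), $\tau=v_1/m\ge c$ on $J$. Hence $\|\tau\|_2^2\ge c\rho(J)\ge cM/N$. ∎
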